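\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Env}{\mathsf{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Price of a Wrong State-Representation\\ when Rewards Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is given $J$ models, each mapping histories to a finite set of states. One model has Markovian dynamics and the others are arbitrary. If the reward function is fixed, the optimal regret is of order $\sqrt T$, whether or not the learner is told which model is correct. We ask whether this remains so when the reward function changes arbitrarily over time. It does not. For two models with eight states each, and known transition probabilities that are all at least $1/16$, the regret is $\tilde O(\sqrt T)$ if the correct model is revealed and $\tilde\Theta(T^{2/3})$ if it is not. For any number of models and unknown transition probabilities, we give an algorithm with regret of order $(DJ)^{1/3}T^{2/3}$, where $D$ plays the role of the diameter. The exponents of $D$, $J$ and $T$ are all optimal.
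\end{abstract}

\section{Introduction}

This paper concerns the selection of a state-representation, a problem posed by Maillard, Munos and Ryabko \cite{MMR}. An agent interacts with an environment for $T$ steps, without resets. It holds $J$ models, which are functions from histories to finite sets of states. One of them turns the environment into a Markov decision process (MDP), and nothing is promised about the rest. The agent should earn nearly as much as the best stationary policy of the correct model. We change one thing: the reward function of that model may be different at every step, following an arbitrary sequence fixed before the interaction.

For example, the controller of a battery may have several candidate estimates of the charge level, of which one is right. The physics of the battery is fixed, but the price of electricity is not. A wrong estimate may well be correlated with future prices, say through the temperature.

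Our question comes from two remarks in \cite{MMR}. Its authors compare the models to arms of a bandit between which it is costly to switch. They also note that their bound, of order $T^{2/3}$, is worse than the $\sqrt T$ of adversarial bandits. \emph{Does passing from one representation to another have a cost of its own?} Fixed rewards hide the answer, since they allow the learner to switch rarely. A slowly mixing MDP also hides it, since switching is then costly even within one model. The case that decides the question is that of changing rewards in an MDP that mixes at once.

{\bf Previous work.}
For fixed rewards, the bound of \cite{MMR} was improved to $\tilde O(\sqrt{JT})$ in \cite{OMS}; see also \cite{UCBMS}, and \cite{OMR} for approximate models. These algorithms drop a model when it earns less than a predicted level. No such level exists when rewards change arbitrarily, and we know of no earlier study of the problem in that case.

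With a known representation, changing rewards have been studied since \cite{EKM}. If the MDP is known, mixes uniformly and has stationary probabilities bounded away from zero, the regret under bandit feedback is $\tilde O(\sqrt T)$ \cite{Neu}. Without mixing, $\tilde O(T^{2/3})$ was obtained for deterministic MDPs in \cite{DH}, and for known communicating MDPs with a state in which one can wait in \cite{DLC}. The latter is the upper bound closest to ours.

Dekel, Ding, Koren and Peres \cite{DDKP} proved that bandits with switching costs have regret $\tilde\Theta(T^{2/3})$. They deduced the same lower bound for the MDP whose state is the last action, which does not mix. Both our lower bounds are reductions from their theorem. Our task is to produce a switching cost out of the uncertainty about the representation.

{\bf Contribution.}
We show that a single wrong model changes the exponent of the regret (Theorem~\ref{thm:sep}). For MDPs of bounded size whose transition probabilities are known and bounded away from zero, the rates are now as follows, up to logarithmic factors.
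\begin{center}
\begin{tabular}{l|cc}
 & correct model known & two candidate models\\ \hline
fixed rewards & $\sqrt T$ \ \cite{JOA} & $\sqrt T$ \ \cite{OMS}\\
changing rewards & $\sqrt T$ \ \cite{Neu} & $T^{2/3}$ \ (this paper)
\end{tabular}
\end{center}
We also treat the general problem, with $J$ models, unknown transitions and no mixing assumption. Theorem~\ref{thm:up} gives regret $\tilde O\big(S(A^2DJ)^{1/3}T^{2/3}\big)$, for $S$ states per model and $A$ actions. Theorem~\ref{thm:J} shows that $(DJ)^{1/3}T^{2/3}$ is needed already with three actions and $O(\log J)$ states.

{\bf Outline.}
Section~\ref{sec:def} fixes the setting. Section~\ref{sec:main} describes the algorithm and states the three theorems, which Section~\ref{sec:disc} discusses. Sections~\ref{sec:up} and~\ref{sec:low} contain the proofs.

\section{Notation and definitions}\label{sec:def}

The set of actions $\cA$ has $A\ge2$ elements. For distributions $p,q$ on a finite set, $\TV(p,q)$ is the total variation distance, $\KL(p\|q)$ is the relative entropy, and $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

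{\bf Environments.}
At time $t$ the learner has seen the history $h_t=(o_1,a_1,R_1,\dots,o_t)$ and picks an action $a_t$, possibly at random. It then receives a reward $R_t\in[0,1]$ and an observation $o_{t+1}$. An environment specifies the law of $o_1$ and the law of $(R_t,o_{t+1})$ given $(h_t,a_t)$.

{\bf State representation functions (models).}
A model is a map $\phi$ from histories to a finite set $\cS_\phi$.

\begin{definition}
A model $\phi$ is \emph{Markov} if there are a transition kernel $P$ and functions $r_t:\cS_\phi\times\cA\to[0,1]$ with the following property. Given any $h_t$ and $a_t$, the state $\phi(h_{t+1})$ has law $P(\cdot\mid\phi(h_t),a_t)$ and the reward $R_t$ has mean $r_t(\phi(h_t),a_t)$.
\end{definition}

The usual setting is the case $r_1=r_2=\cdots$. A \emph{policy} maps states to distributions over actions. A \emph{plan} is a finite sequence of policies, one for each step.

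{\bf Catch-up time.}
With fixed rewards, the diameter bounds the advantage of one starting state over another. We need the same bound for changing rewards. Let $V_{r_{1:n}}(s)$ be the largest expected total reward of a plan of length $n$ started at $s$, under the kernel $P$ and the reward functions $r_1,\dots,r_n$.

\begin{definition}
The \emph{catch-up time} $D(P)$ is the supremum of $V_{r_{1:n}}(s')-V_{r_{1:n}}(s)$ over all $n$, all states $s,s'$, and all $[0,1]$-valued $r_1,\dots,r_n$.
\end{definition}

If all entries of $P$ are at least $\beta$, any two rows of $P$ are within total variation $1-|\cS_\phi|\beta$. Backward induction then gives $D(P)\le1/(|\cS_\phi|\beta)$.

More generally, suppose that a controller started at any state can meet an independently simulated trajectory, of any plan from any state, within $D$ steps on average. Then $D(P)\le D$, since it can follow that plan after the meeting. In particular, $D(P)$ is finite whenever uniformly random actions give an irreducible aperiodic chain.

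\section{Main results}\label{sec:main}

The learner knows $T$ and models $\phi_1,\dots,\phi_J$, each with at most $S$ states, where $S\ge2$. One of them, $\phi_\star$, is Markov. The index $\star$, the kernel $P$ and the functions $r_t$ are unknown. The regret is
\[
\Delta(T)=\max_\pi\ \E^\pi\Big[\sum_{t=1}^TR_t\Big]-\E\Big[\sum_{t=1}^TR_t\Big],
\]
where the maximum is over the policies of $\phi_\star$, and $\E^\pi$ refers to playing $\pi$ from the first step. For fixed rewards, this differs from the expectation of the regret of \cite{MMR} by at most the diameter.

\subsection{Tested Exponential Weights (TEW) algorithm}

The algorithm is given in Figure~\ref{fig:alg}. It splits time into stages $I_1,I_2,\dots$ of length $L$, the last one possibly shorter, and follows one randomly drawn expert in each stage. We assume $T\ge JSA$, as the bounds below are otherwise trivial. Put
\begin{equation}\label{eq:par}
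\iota=\log(2T),\qquad \Gamma=256\,S^2A\iota^3,\qquad \gamma=\sqrt{\frac{L\Gamma}{JSAT}},\qquad \eta=\frac\gamma L,\qquad B=2\gamma SAT+2L\Gamma .
\end{equation}

{\bf Experts.}
An expert is a triple $e=(j,\pi,Q)$. Here $\pi$ is a policy and $Q$ is a kernel on the states of $\phi_j$, and all their entries are positive multiples of $T^{-3}$. Let $\cE$ be the set of experts. The \emph{target} $d^e_t$ is the law of the state-action pair at time $t$ when $\pi$ is played under $Q$ from the initial state $\phi_j(h_1)$.

At the start of stage $i$, the expert proposes a plan for that stage. Under $Q$ and from the current state of $\phi_j$, each plan gives state-action laws $(d'_t)_{t\in I_i}$. The proposed plan is one that minimizes $\sum_{t\in I_i}\TV(d'_t,d^e_t)$.

{\bf Runs.}
The \emph{run} of $e$ in stage $i$ executes this plan on the states of $\phi_j$. Let $n^j_i(s,a)$ be the number of uses of $(s,a)$ in earlier runs of experts of model $j$, and let $\bar n^j_i=\max(1,n^j_i)$. The run ends with the stage, or as soon as it has used some pair $(s,a)$ exactly $\bar n^j_i(s,a)$ times. We write $\hat P^j_i(\cdot\mid s,a)$ for the empirical law of the states that followed the $n^j_i(s,a)$ earlier uses.

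The \emph{forecast} $u^e_t(s,a)$ is the probability that the run includes step $t$ and uses $(s,a)$ at that step, computed as if the kernel were $Q$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}\small
\emph{Parameters:} $T,L$. Initially all experts are active. For each stage $i\ge1$:
\begin{enumerate}
\item \emph{Selection.} Draw an active expert from $p_i(e)\propto\exp\big(-\eta\sum_{i'<i}\hat\ell_{i'}(e)\big)$, and let $j_i$ be its model. Execute its run, and let $\cT_i\subset I_i$ be the steps of the run. Play arbitrarily for the rest of the stage.
\item \emph{Estimation.} Put $q^j_t=\sum_{e\text{ of model }j}p_i(e)u^e_t$ and $s_t=\phi_{j_i}(h_t)$. For the experts $e$ of model $j_i$, set
\[
\hat\ell_i(e)=\sum_{t\in\cT_i}\frac{u^e_t(s_t,a_t)\,(1-R_t)}{q^{j_i}_t(s_t,a_t)+\gamma},
\qquad\text{and let}\qquad
Z_i=\sum_{t\in\cT_i}\frac{\gamma}{q^{j_i}_t(s_t,a_t)+\gamma}.
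\]
For all other experts, set $\hat\ell_i(e)=0$.
\item \emph{Kernel test.} Discard each expert $(j,\pi,Q)$ for which some pair with $n^j_{i+1}(s,a)\ge1$ has
\[
H^2\big(\hat P^j_{i+1}(\cdot\mid s,a),Q(\cdot\mid s,a)\big)>6S\iota/n^j_{i+1}(s,a).
\]
\item \emph{Model test.} Discard all experts of model $j$ if $\sum_{i'\le i:\,j_{i'}=j}Z_{i'}>B$.
\end{enumerate}
If no expert is left, play arbitrarily until time $T$.
\end{minipage}}
\caption{The Tested Exponential Weights strategy.}\label{fig:alg}
\end{figure}

{\bf Remark.}
Several ingredients are borrowed. The weights are those of Exp4 \cite{Exp4}, used in batches as in \cite{ADT}, and $\gamma$ is the implicit exploration of \cite{IX}. Catching up with the state distribution of a policy comes from \cite{CT,DLC}, and the rule that ends a run comes from \cite{JOA}. From \cite{MMR} we take the principle that a test only has to be passed by the correct model. What we test is different: $Z_i$ measures how often the run visits pairs that were forecast to be rare.

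\subsection{Regret analysis}

\begin{theorem}[Upper bound]\label{thm:up}
Let $\phi_\star$ be Markov with $D(P)\le D$, where $D\ge1$. For every integer $1\le L\le T$, the regret of TEW satisfies
\begin{equation}\label{eq:up}
\Delta(T)\le\frac{2DT}{L}+96\sqrt{JS^3A^2\iota^3LT}.
\end{equation}
With $L=\min\big\{T,\lceil(D^2T/(JS^3A^2\iota^3))^{1/3}\rceil\big\}$, this gives
\[
\Delta(T)\le140\,S\,(A^2DJ)^{1/3}\,T^{2/3}\log(2T).
\]
\end{theorem}

The next theorem shows that the exponent $2/3$ can be caused by the choice of representation alone.

\begin{theorem}[Main result]\label{thm:sep}
There are eight actions, two models $\phi_1,\phi_2$ with eight states each, and two kernels $P_1,P_2$ with all entries at least $1/16$, such that the following holds. For each $T\ge6$ there is a class of environments, in each of which exactly one model $\phi_j$ is Markov, with kernel $P_j$, and:
\begin{itemize}
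\item[(i)] a learner that is told $j$ can guarantee $\Delta(T)=\tilde O(\sqrt T)$ on the class;
\item[(ii)] every learner that is not told $j$ has, in some environment of the class,
\[
\Delta(T)\ge\frac{T^{2/3}}{3200\log_2T}-1 .
\]
\end{itemize}
\end{theorem}

These kernels have catch-up time at most $2$. By Theorem~\ref{thm:up}, the minimax regret of the class is therefore $\tilde\Theta(T^{2/3})$.

\begin{theorem}[Dependence on $J$ and $D$]\label{thm:J}
Let $J=2^n\ge2$, $D\ge4(n+1)$ and $T\ge DJ$. There are three actions and $J$ models with $n+4$ states each, such that every learner has
\[
\Delta(T)\ge\tilde\Omega\big((DJ)^{1/3}T^{2/3}\big)-D
\]
in some environment in which one of the models is Markov with catch-up time at most $D$.
\end{theorem}

{\bf Remark.}
TEW does not need to know $D$. Choosing $L$ as if $D=1$ gives regret at most $(2D+136)\,S(A^2J)^{1/3}T^{2/3}\log(2T)$. If several models are Markov, Theorem~\ref{thm:up} applies to each of them.

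\section{Discussion and outlook}\label{sec:disc}

{\bf Intuition.}
The state of a wrong model may carry information about the next reward function. Its policy can then push the true state toward a place where the policy of the correct model will do badly one step later. A learner who returns to the correct model pays for this, however fast the MDP mixes. In Theorem~\ref{thm:sep} the two models do this to each other. The construction is symmetric, so the same law of the data is explained exactly by taking either model to be the Markov one.

For the upper bound, the bias and the second moment that enter the analysis of exponential weights are both bounded, on every trajectory, in terms of the observed quantity $Z_i$. A wrong model is thus harmless while its total stays below $B$. Probability is needed only for the correct model.

{\bf Assumptions.}
The catch-up time cannot be replaced by the diameter. Take two states and two actions. Both actions swap the states, except that an unknown one of them fails to do so with probability $1/T$. The reward is $1$ when the state agrees with the parity of $t$, as it does initially, and $0$ otherwise. The diameter is $1$ and the reliable action earns $T$. In the absence of failures, a learner uses one of the two actions at least $T/4$ times in the first half, with probability at least $1/2$. If that action is the unreliable one, then with constant probability there is exactly one failure, in the first half. The regret is linear.

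{\bf Regret.}
Theorem~\ref{thm:sep} needs three things at once: changing rewards, an unknown representation, and actions that affect the state. The table in the introduction covers the removal of the first two. If actions do not affect the true state, Exp4 \cite{Exp4} over the at most $JA^S$ pairs of a model and a deterministic policy has regret $O(\sqrt{AT\log(JA^S)})$.

{\bf What remains open?}
We have not determined the optimal dependence on $S$ and $A$, and TEW is not computationally efficient. The MDPs of Theorem~\ref{thm:J} do not mix. We do not know the optimal dependence on $J$ when all transition probabilities are bounded away from zero.

\section{Proof of Theorem~\ref{thm:up}}\label{sec:up}

We first single out an expert that is close to the best policy. Next we bound the error of the forecasts in the correct model, and deduce that this expert is never discarded. We then sum over the stages and tune $L$.

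Fix a best policy $\pi^\star$ and condition on $o_1$. Let $d_t$ be the law of the state-action pair of $\phi_\star$ at time $t$ under $\pi^\star$. Write $\E_i$ for the expectation given everything before the draw of stage $i$. In a stage with no expert left, the run is empty and $q^j_t=0$.

\subsection{The reference expert}

Let $N=T^3$, and let $p$ be a distribution on $k\le T/2$ points. Replace each $p(x)$ by $(1+\lfloor(N-k)p(x)\rfloor)/N$, and give the missing mass to one point. The result is within total variation $k/N\le1/(2T^2)$ of $p$. Since $S,A\le T/2$, we can round $\pi^\star$ and $P$ in this way. Call the resulting expert $e^\star$, and its kernel $Q^\star$. Counting entries also gives
\begin{equation}\label{eq:size}
\log|\cE|\le\log J+(SA+S^2A)\log N\le5S^2A\iota .
\end{equation}

\begin{lemma}\label{lem:catch}
In every stage, $\ \sum_{t\in I_i}\langle u^{e^\star}_t,1-r_t\rangle\le\sum_{t\in I_i}\langle d_t,1-r_t\rangle+D+3|I_i|/T$.
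\end{lemma}

\begin{proof}
Consider the sequences $(d'_t)_{t\in I_i}$ of state-action laws produced by plans under $P$ from the current state. They form a polytope, described by the flow equations. Letting $\psi_t$ range over $[0,1]$-valued functions, the minimax theorem gives
\[
\min_{d'}\sum_{t\in I_i}\TV(d_t,d'_t)=\max_\psi\min_{d'}\sum_{t\in I_i}\langle d_t-d'_t,\psi_t\rangle\le\max_\psi\max_{s,s'}\big(V_\psi(s')-V_\psi(s)\big)\le D .
\]
Rounding changes each step by at most $T^{-2}$ in total variation. So $\TV(d_t,d^{e^\star}_t)\le1/T$, and running a plan under $Q^\star$ instead of $P$ changes each of its laws by at most $1/T$. The plan proposed by $e^\star$ is therefore at total distance at most $D+2|I_i|/T$ from its target, and at most $D+3|I_i|/T$ from $(d_t)$. Finally, $u^{e^\star}_t$ is pointwise at most the law of this plan under $Q^\star$, and $0\le1-r_t\le1$.
\end{proof}

\subsection{Confidence bounds}

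We use three standard facts.
\begin{itemize}
\item[(F1)] $H^2(p,q)\le\KL(p\|q)\le\big(2+\log\max_x\frac{p(x)}{q(x)}\big)H^2(p,q)$ \cite[Lemma 5]{BM}.
\item[(F2)] The empirical law $\hat p$ of $n$ independent draws from a law $p$ on at most $S$ points satisfies $\Pr(\KL(\hat p\|p)>x)\le(n+1)^Se^{-nx}$ \cite[Theorem 11.2.1]{CoTh}.
\item[(F3)] If $X_i\in[0,M]$ is determined by the end of stage $i$, each of the following holds with probability at least $1-1/T$:
\[
\sum_iX_i\le2\sum_i\E_iX_i+M\log T,\qquad\sum_i\E_iX_i\le2\sum_iX_i+2M\log T .
\]
\end{itemize}
For (F3), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. They show that $\exp(\sum_i(X_i-2\E_iX_i)/M)$ and $\exp(\sum_i(\frac12\E_iX_i-X_i)/M)$ have mean at most one.

{\bf The kernel test.}
Let $G_i$ be the event that
\[
H^2\big(\hat P^\star_i(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le2.5\,S\iota/n^\star_i(s,a)\quad\text{whenever }n^\star_i(s,a)\ge1 .
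\]
It is determined at the start of stage $i$. In runs of model $\star$, the states that follow the successive uses of $(s,a)$ are independent draws from $P(\cdot\mid s,a)$; we complete this sequence by fresh draws. By (F1) and (F2), the inequality fails for a given pair and a given count with probability at most $(T+1)^Se^{-2.5S\iota}\le T^{-3}$. Hence all the $G_i$ hold with probability at least $1-1/T$.

We have $H^2(p,q)\le2H^2(p,p')+2H^2(p',q)$, and corresponding rows of $P$ and $Q^\star$ have $H^2\le2\TV\le T^{-2}$. So when all the $G_i$ hold, $e^\star$ passes every kernel test.

Moreover, on $G_i$, the kernel $Q$ of any active expert of model $\star$ has $H^2(P(\cdot\mid s,a),Q(\cdot\mid s,a))\le17S\iota/\bar n^\star_i(s,a)$. For an unused pair this follows from $H^2\le2$. Since $Q\ge T^{-3}$ and $2+3\log T\le3\iota$, fact (F1) gives
\begin{equation}\label{eq:kl}
\KL\big(P(\cdot\mid s,a)\,\|\,Q(\cdot\mid s,a)\big)\le51S\iota^2/\bar n^\star_i(s,a).
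\end{equation}

{\bf Counts.}
Let $U_i=\sum_{t\in\cT_i}1/\bar n^{j_i}_i(s_t,a_t)$. The rule that ends a run gives $U_i\le SA$. A pair with count $n\ge1$ that is used $v\le n$ times contributes $v/n\le\log_2((n+v)/n)$, and the first use of a pair contributes $1$. So for every model $j$, Markov or not,
\begin{equation}\label{eq:counts}
\sum_{i:\,j_i=j}U_i\le SA\log_2(2T)\le1.5\,SA\iota .
\end{equation}

\subsection{The correct model in stage $i$}

Let $U^\star_i$ and $Z^\star_i$ equal $U_i$ and $Z_i$ if $j_i=\star$, and zero otherwise. Put $\varepsilon_i=51S\iota^2\,\E_iU^\star_i$. For $t\in I_i$, let $\bar q_t(s,a)$ be the true probability, given the start of the stage, that $j_i=\star$, $t\in\cT_i$ and $(s_t,a_t)=(s,a)$. The algorithm uses $q^\star_t$ in its place. The next lemma bounds the effect of this substitution.

\begin{lemma}\label{lem:ratio}
On $G_i$, for every $t\in I_i$ and every $[0,1]$-valued function $\psi$,
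\[
\sum_{s,a}\psi(s,a)\frac{\bar q_t(s,a)}{q^\star_t(s,a)+\gamma}\le\sum_{s,a}\psi(s,a)+\frac{\varepsilon_i}\gamma .
\]
\end{lemma}

\begin{proof}
Record the drawn expert and, if its model is $\star$, the states and actions of its run. Compare the true law of this record with the law in which the run follows the expert's own kernel. The draw, the plans and the stopping rule are the same under both, and the true transitions follow $P$. By the chain rule and \eqref{eq:kl}, the relative entropy of the first law with respect to the second is at most $\varepsilon_i$. By data processing and (F1),
\[
\sum_{s,a}\Big(\sqrt{\bar q_t(s,a)}-\sqrt{q^\star_t(s,a)}\Big)^2\le\varepsilon_i .
\]
For any $\bar q,q\ge0$, the Cauchy--Schwarz inequality gives
\[
\bar q=\Big(\sqrt q+\sqrt\gamma\cdot\frac{\sqrt{\bar q}-\sqrt q}{\sqrt\gamma}\Big)^2\le(q+\gamma)\Big(1+\frac{(\sqrt{\bar q}-\sqrt q)^2}\gamma\Big).
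\]
Divide by $q+\gamma$, multiply by $\psi(s,a)$ and sum.
\end{proof}

Take $\psi=1$, and then $\psi=u^{e^\star}_t(1-r_t)$. Whether $t\in\cT_i$ is decided before $R_t$ is drawn, so on $G_i$ we get
\begin{align}
\E_iZ^\star_i&\le\gamma SA|I_i|+L\varepsilon_i,\label{eq:EZ}\\
\E_i\hat\ell_i(e^\star)&\le\sum_{t\in I_i}\langle u^{e^\star}_t,1-r_t\rangle+L\varepsilon_i/\gamma .\label{eq:El}
\end{align}

{\bf The model test.}
Let $\Omega$ be the event that all the $G_i$ hold, that the first inequality of (F3) holds for $Z^\star_i\le L$, and that the second holds for $U^\star_i\le SA$. Then $\Pr(\Omega)\ge1-3/T$. On $\Omega$, inequality \eqref{eq:counts} gives $\sum_i\E_iU^\star_i\le5SA\iota$, so $\sum_i\varepsilon_i\le255S^2A\iota^3$. By \eqref{eq:EZ},
\[
\sum_iZ^\star_i\le2\gamma SAT+510LS^2A\iota^3+L\iota\le B .
\]
Thus on $\Omega$ the expert $e^\star$ stays active throughout.

\subsection{Summing over the stages and tuning their length}

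The following two inequalities hold on every trajectory, whichever model is in use. Writing $q_t=q^{j_i}_t(s_t,a_t)$,
\begin{align*}
\sum_ep_i(e)\hat\ell_i(e)&=\sum_{t\in\cT_i}\frac{q_t(1-R_t)}{q_t+\gamma}\ge\sum_{t\in\cT_i}(1-R_t)-Z_i,\\
\sum_ep_i(e)\hat\ell_i(e)^2&\le L\sum_{t\in\cT_i}\frac{q_t}{(q_t+\gamma)^2}\le\frac{LZ_i}\gamma=\frac{Z_i}{\eta} .
\end{align*}
The second uses Cauchy--Schwarz and $u^e_t\le1$.

Let $W_i$ be the sum of $\exp(-\eta\sum_{i'<i}\hat\ell_{i'}(e))$ over the experts active in stage $i$. Discarding experts only decreases this sum, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence
\[
\log\frac{W_{i+1}}{W_i}\le-\eta\sum_{t\in\cT_i}(1-R_t)+\frac32\eta Z_i .
\]
We have $W_1=|\cE|$, and on $\Omega$ the final sum contains the weight of $e^\star$. So on $\Omega$,
\begin{equation}\label{eq:hedge}
\sum_i\sum_{t\in\cT_i}(1-R_t)\le\sum_i\mathbf 1_{G_i}\,\hat\ell_i(e^\star)+\frac{L\log|\cE|}\gamma+\frac32\sum_iZ_i .
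\end{equation}

The model test ensures $\sum_iZ_i\le J(B+L)$. A run that ends before its stage has $U_i\ge1$. So by \eqref{eq:counts}, on $\Omega$ at most $1.5JSAL\iota$ steps lie outside runs. The complement of $\Omega$ contributes at most $3$ to the regret. By \eqref{eq:size} and \eqref{eq:counts}, $\log|\cE|+\E\sum_i\varepsilon_i\le\Gamma$. Take expectations in \eqref{eq:hedge}, and apply \eqref{eq:El} and Lemma~\ref{lem:catch}:
\begin{align*}
\Delta(T)&\le D\lceil T/L\rceil+6+\frac{L\Gamma}\gamma+\frac32J(B+L)+1.5JSAL\iota\\
&\le\frac{2DT}L+4\sqrt{JSA\Gamma LT}+4JL\Gamma .
\end{align*}
If $JL\Gamma\le T$, then $JL\Gamma\le\frac12\sqrt{JSA\Gamma LT}$, and \eqref{eq:up} follows. Otherwise the right side of \eqref{eq:up} exceeds $T$.

Finally, put $K=JS^3A^2\iota^3$ and $L_0=(D^2T/K)^{1/3}$. If $DK\ge T$, the second claim is trivial. Otherwise $1\le L_0\le T$, so $L_0\le L\le2L_0$. The two terms of \eqref{eq:up} are then at most $2(DK)^{1/3}T^{2/3}$ and $136(DK)^{1/3}T^{2/3}$. \qed

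\section{Proofs of Theorems~\ref{thm:sep} and~\ref{thm:J}}\label{sec:low}

Both proofs have two steps. We first build a \emph{reference environment} that simulates a bandit with switching costs, with one arm for each model. We then show that, for every $j$, this environment is a mixture of environments in which $\phi_j$ is Markov.

\subsection{Bandits with switching costs}

Let $y_1,\dots,y_T$ be functions from a set of $k\ge2$ arms to $[0,1]$. A player picks arms $m_t$ and observes only $y_t(m_t)$. Let $N_{\rm sw}$ be the number of $t\ge2$ with $m_t\ne m_{t-1}$, and put
\[
\Reg_\kappa(y)=\max_j\sum_ty_t(j)-\E\sum_ty_t(m_t)+\kappa\,\E N_{\rm sw}.
\]

\begin{lemma}[{\cite[Theorem 2 and Section 5]{DDKP}}]\label{lem:ddkp}
Fix a randomized player. If $T\ge\max(k,6)$, some $y$ has $\Reg_1(y)\ge k^{1/3}T^{2/3}/(100\log_2T)-1$. If $\kappa\ge1$ and $T>\kappa\max(k,6)$, some $y$ has $\Reg_\kappa(y)\ge\tilde\Omega((\kappa k)^{1/3}T^{2/3})-\kappa$.
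\end{lemma}

The subtracted terms appear because \cite{DDKP} counts the first round as a switch.

\subsection{Two models: proof of Theorem~\ref{thm:sep}}

An action is a triple $(m,g,f)\in\{1,2\}\times\{\pm1\}^2$, and we call $m$ its arm. An observation consists of six signs, $o_t=(b^j_t,c^j_t,x^j_t)_{j=1,2}$. The models are $\phi_j(h_t)=(b^j_t,c^j_t,x^j_t)$. Write $\bar\jmath=3-j$.

Under the kernel $P_j$, the three signs of the next state are independent. The signs $b^j_t$ and $c^j_t$ are uniform, and $x^j_t$ has mean
\[
\mu^j_t=\tfrac12f_{t-1}\ind{m_{t-1}\ne j}.
\]
All transition probabilities are at least $1/16$. For the first step, set $\mu^j_1=0$ and $c^j_0=0$.

\subsubsection{The reference environment}

Fix $y$. In the environment $\Env_y$, the six signs are independent given the past, with the laws above. Define
\[
z^j_t=x^j_t\,c^{\bar\jmath}_{t-1},\qquad w^j_t=(x^j_t-\mu^j_t)\,c^{\bar\jmath}_{t-1},\qquad v^j_t=4-z^j_t-w^{\bar\jmath}_t\in[\tfrac32,\tfrac{13}2].
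\]
Thus $w^j_t$ is $z^j_t$ minus its conditional mean. The reward of the action $(m,g,f)$ is Bernoulli, independent of the next observation, with mean
\begin{equation}\label{eq:ref}
\frac12+\frac{y_t(m)}{32}+\frac1{16}\,g\,b^m_t\,\ind{f=c^m_t}\,v^m_t .
\end{equation}
Let $\pi_j$ be the policy of $\phi_j$ that plays $(j,b,c)$ in the state $(b,c,x)$.

\begin{lemma}\label{lem:cost}
In $\Env_y$, every learner satisfies
\[
\max_j\E^{\pi_j}\sum_tR_t-\E\sum_tR_t\ge\frac1{32}\Big(\max_j\sum_ty_t(j)-\E\sum_ty_t(m_t)+\E N_{\rm sw}\Big).
\]
\end{lemma}

\begin{proof}
Let $\theta_t=f_tc^{m_t}_t\in\{\pm1\}$ and $\theta_0=0$, and set $m_0=m_1$. Then $z^j_t-w^j_t=\frac12\theta_{t-1}\ind{m_{t-1}\ne j}$, and therefore
\begin{equation}\label{eq:v}
v^{m_t}_t=4-(w^1_t+w^2_t)-\tfrac12\theta_{t-1}\ind{m_t\ne m_{t-1}} .
\end{equation}
The term $w^1_t+w^2_t$ has mean zero. The learner sees it before acting, but it is the same for both arms.

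Let $Y_t=g_tb^{m_t}_t\ind{\theta_t=1}v^{m_t}_t$, so that the last term of \eqref{eq:ref} is $Y_t/16$. Under $\pi_j$ we have $Y_t=4-w^1_t-w^2_t$, and $\E\sum_tY_t=4T$.

For a general learner, $v^{m_t}_t\ge1$ gives $Y_t\le v^{m_t}_t-\ind{\theta_t=-1}$. With \eqref{eq:v},
\[
Y_t\le4-(w^1_t+w^2_t)-\tfrac12\ind{m_t\ne m_{t-1}}+\ind{\theta_{t-1}=-1}-\ind{\theta_t=-1}.
\]
The last two terms telescope, so $\E\sum_tY_t\le4T-\frac12\E N_{\rm sw}$. Substitute into \eqref{eq:ref}.
\end{proof}

A bandit player can simulate the learner in $\Env_y$. The observations do not involve $y$, and the reward at time $t$ involves only $y_t(m_t)$. The right side of Lemma~\ref{lem:cost} is thus $\Reg_1(y)/32$ for a player that does not depend on $y$.

\subsubsection{Either model can be the Markov one}

We treat $j=1$; the case $j=2$ is symmetric. Fix a sequence of signs $\xi=(\alpha_t,\beta_t,\zeta_t)_{t\ge1}$, and let $\beta_0=0$. We define an environment $\Env_{y,1,\xi}$. Given the past, the law of $o_t$ has density
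\begin{equation}\label{eq:tilt}
2\cdot\ind{c^2_t=\beta_t}\,\Big(1+\frac{\zeta_tw^2_t}2\Big)\Big(1+\frac{\alpha_tb^2_tv^2_t}7\Big)
\end{equation}
with respect to its law in $\Env_y$. The reward is Bernoulli, independent of the next observation, with mean $r_t(\phi_1(h_t),a_t)$, where
\begin{align*}
r_t\big((b,c,x),(1,g,f)\big)&=\frac12+\frac{y_t(1)}{32}+\frac1{16}\,g\,b\,\ind{f=c}\,(4-x\beta_{t-1}-2\zeta_t),\\
r_t\big((b,c,x),(2,g,f)\big)&=\frac12+\frac{y_t(2)}{32}+\frac7{16}\,g\,\alpha_t\,\ind{f=\beta_t}.
\end{align*}
These functions take values in $[0,1]$ and are fixed in advance.

\begin{lemma}\label{lem:mix}
In $\Env_{y,1,\xi}$, the model $\phi_1$ is Markov with kernel $P_1$, and $\phi_2$ is not Markov. If the signs in $\xi$ are independent and uniform, then for every learner the trajectory $(o_t,a_t,R_t)_{t\le T}$ has the same law as in $\Env_y$.
\end{lemma}

\begin{proof}
The expression \eqref{eq:tilt} is nonnegative, because $|w^2_t|\le3/2$ and $|v^2_t|\le13/2$. Hold $(b^1_t,c^1_t,x^1_t)$ fixed, and integrate over $b^2_t$, then $x^2_t$, then $c^2_t$. The three factors integrate to one in turn, from right to left, since $b^2_t$ and $w^2_t$ are centered and $v^2_t$ does not involve $b^2_t$. So \eqref{eq:tilt} is a density, and it leaves the law of the state of $\phi_1$ unchanged. Hence $\phi_1$ is Markov with kernel $P_1$. The mean reward of arm $1$ depends on $b^1_t$, so $\phi_2$ is not Markov.

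Given $\xi$, the probability of a trajectory is a product over $t$ of four factors: the probability of $o_t$ in $\Env_y$, the density \eqref{eq:tilt}, the learner's probability of $a_t$, and the probability of $R_t$. Only the second and the fourth involve $\xi$.

Average first over $\beta_1,\dots,\beta_T$. This removes the factors $2\cdot\ind{c^2_t=\beta_t}$ and replaces every $\beta_t$ by $c^2_t$. The signs $\alpha_t,\zeta_t$ then occur only in the factors of step $t$, so we can average over them separately for each $t$. Weighted by what remains of \eqref{eq:tilt}, they have means $b^2_tv^2_t/7$ and $w^2_t/2$. The probability of $R_t$ is affine in $(\alpha_t,\zeta_t)$, so averaging substitutes these means. Now $4-x^1_t\beta_{t-1}-2\zeta_t$ becomes $4-z^1_t-w^2_t=v^1_t$, and $7\alpha_t$ becomes $b^2_tv^2_t$. For both arms we obtain \eqref{eq:ref}.
\end{proof}

\subsubsection{Conclusion}

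The class in Theorem~\ref{thm:sep} consists of all the environments $\Env_{y,j,\xi}$.

For (ii), fix a learner and apply Lemma~\ref{lem:ddkp} with $k=2$ to the player that simulates it. By Lemma~\ref{lem:cost}, there are $y$ and $j$ such that in $\Env_y$ the policy $\pi_j$ earns at least $T^{2/3}/(3200\log_2T)-1$ more than the learner. Apply Lemma~\ref{lem:mix} both to the learner and to $\pi_j$. It shows that this difference is the average over $\xi$ of the same difference in $\Env_{y,j,\xi}$. Some $\xi$ attains at least the average.

For (i), we use the main theorem of \cite{Neu}. It concerns a known kernel under which all policies contract total variation by a fixed factor and have stationary probabilities bounded away from zero. For any reward functions fixed in advance and observed only at the visited pairs, it gives expected regret $\tilde O(\sqrt T)$ against the best policy. For $P_j$, the factor is at most $1/2$ and the stationary probabilities are at least $1/16$. To handle Bernoulli rewards, write $R_t=\ind{\omega_t\le r_t(s_t,a_t)}$ with independent uniform $\omega_t$, and condition on these variables. \qed

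\subsection{Many models: proof of Theorem~\ref{thm:J}}

The arms are now the words $j\in\{\pm1\}^n$, and the learner reaches an arm by spelling it. This is a combination lock, a common device in lower bounds (see for instance \cite{DMMSS}). Let $\kappa=D/4$ and $\cA=\{-1,0,1\}$.

{\bf The reference environment.}
An observation is a triple $(w,\chi,b)$. Here $w$ is a word of length at most $n$, $b$ is a sign, and $\chi\in\{0,1\}$ says whether the learner is \emph{connected}. A connection requires $|w|=n$. Initially $w$ is empty and $\chi=0$, and action $0$ restores this situation. An action $a=\pm1$ has the following effect.
\begin{itemize}
\item If $|w|<n$, it is appended to $w$.
\item If $|w|=n$ and $\chi=0$, then $\chi$ becomes $1$ with probability $1/\kappa$.
\item If $\chi=1$, then $w$ and $\chi$ are unchanged.
\end{itemize}
In $\Env_y$, the sign $b_t$ is fresh and uniform at each step. The reward is Bernoulli, independent of the next observation. Its mean is $\frac12+\frac14a_tb_t(1+y_t(w_t))$ if $\chi_t=1$, and $\frac12$ otherwise.

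The state of $\phi_j$ is \emph{off} if $w$ is not a prefix of $j$. Otherwise it is $|w|$ if $\chi=0$, and $(\mathit{on},b)$ if $\chi=1$. This makes $n+4$ states, and their transitions follow a fixed kernel.

{\bf The switching cost.}
Let $m_t$ be the word of the latest connection up to time $t$, or a fixed word if there has been none. The mean reward at time $t$ is at most $\frac34+\frac14y_t(m_t)-\frac14\ind{\chi_t=0}$. Each change of $m_t$ needs a new connection, which follows an unconnected step with probability at most $1/\kappa$. Hence $\E\sum_t\ind{\chi_t=0}\ge\kappa\,\E N_{\rm sw}$.

Let $\pi_j$ spell $j$, play $1$ until connected, and then play $b_t$. It is unconnected for at most $n+\kappa$ steps on average, and has mean reward $\frac34+\frac14y_t(j)$ afterwards. A bandit player who plays $m_t$ can simulate the learner. For this player, in $\Env_y$,
\begin{equation}\label{eq:tel}
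\max_j\E^{\pi_j}\sum_tR_t-\E\sum_tR_t\ge\tfrac14\Reg_\kappa(y)-\tfrac12(n+\kappa).
\end{equation}

{\bf Any model can be the Markov one.}
Fix $j$ and signs $\alpha_1,\alpha_2,\dots$. In $\Env_{y,j,\alpha}$, the pair $(w,\chi)$ evolves as before. The sign $b_t$ has mean $\frac12\alpha_t(1+y_t(w_t))$ if $\chi_t=1$ and $w_t\ne j$, and is uniform otherwise. The mean rewards are
\[
r_t(\mathit{off},a)=\tfrac12+\tfrac12a\alpha_t,\qquad r_t((\mathit{on},b),a)=\tfrac12+\tfrac14ab\,(1+y_t(j)),
\]
and $\frac12$ in the other states. Then $\phi_j$ is Markov.

Each $\alpha_t$ enters the probability of a trajectory only through $b_t$ and $R_t$. If it is uniform, then so is $b_t$. Given $b_t$, its mean is $\frac12b_t(1+y_t(w_t))$ when the learner is connected to $w_t\ne j$, and zero otherwise. As in Lemma~\ref{lem:mix}, the uniform mixture of the environments $\Env_{y,j,\alpha}$ is therefore $\Env_y$.

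{\bf The catch-up time.}
We show how to meet a simulated trajectory of this MDP. If it ever plays $0$, we play $0$ at the same step, and the two states then coincide. Until then, it reaches \emph{off} or \emph{on} within $n+\kappa$ steps on average, and stays there. We then play $0$ and go to the same place, which takes at most $1+n+\kappa$ steps on average. In the case \emph{on}, the two signs agree after one more step on average. The catch-up time is thus at most $2(n+\kappa)+2\le D$.

{\bf Conclusion.}
We have $\kappa\ge1$ and $T\ge DJ>\kappa\max(J,6)$. Apply Lemma~\ref{lem:ddkp} with $k=J$ to \eqref{eq:tel}, and note that $\frac14\kappa+\frac12(n+\kappa)\le D$. This gives $y$ and $j$ for which $\pi_j$ beats the learner in $\Env_y$ by the claimed amount. It does so by at least as much in some $\Env_{y,j,\alpha}$. \qed

\end{document}
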